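# A Short Proof of the Poly-Log Approximation for Transaction Scheduling in Doubling Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adhikari, Busch and Poudel study how to schedule a batch of transactions when both the transactions and their shared objects can move in a network of constant doubling dimension. Their main theorem concerns one object and at most one transaction per node. It states that their algorithm approximates the optimal communication cost within $O(A\log D)$, where $D$ is the diameter and $A$ is the approximation ratio of the object's tour. We give a complete proof of this theorem, for the same algorithm, from three short lemmas. With a universal tour on $n$ nodes, it yields their $O(\log n\cdot\log D)$ bound.

We also consider transactions that access up to $k$ objects, all starting at one node. Here we show that their algorithm can have ratio $\Omega(\sqrt n)$, already for $k=2$. A different rule achieves $O(k+\log D)$, which implies the $O(k\cdot\log n\cdot\log D)$ ratio they announced. Given a precomputed overlay tree, this rule also runs in a synchronous network without global knowledge of the transactions.

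## 1 Introduction

A transaction in a distributed system can execute only when it has exclusive access to the shared objects it uses. If the transaction and its objects are at different nodes, some of them have to travel. In the *dual-flow* model of Busch et al. [2], they may meet at any node. Objects are more expensive to move than transactions, so a scheduler must decide where there are enough transactions to justify bringing an object.

Adhikari, Busch and Poudel [1], motivated by fog-cloud computing, address this question in graphs of constant doubling dimension. Their single-object algorithm gathers transactions at selected nodes of a partition hierarchy, called super-leaders, and sends the object on a tour of these nodes. Their main theorem [1, Theorem 4.11] bounds its approximation ratio by $O(A\log D)$ when the tour is within a factor $A$ of the shortest one. The analysis passes through ten lemmas, six of which appear in [1] without proof.

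This paper proves the theorem with one counting argument and one averaging argument. Table 1 summarizes the results.

| Setting | Stated in [1] | Proved here |
|---|---|---|
| One object, at most one transaction per node | $O(A\log D)$ | Same bound, same algorithm |
| At most $k$ objects per transaction, all objects starting at one node | $O(kA\log D)$ | $O(k+\log D)$, by a different algorithm |

*Table 1. Approximation ratios in graphs of constant doubling dimension. An MST-based tour has $A\le 2$, and a universal tour has $A=O(\log n)$.*

**Contributions.** In the settings of Table 1, we obtain the following.

- We give a short proof of the main theorem of [1], with an explicit constant (Theorem 4.3).
- We show that the multiple-object algorithm of [1] does not satisfy its stated bound (Proposition 4.5). We replace it with an $O(k+\log D)$-approximation (Theorem 4.8).
- We implement the replacement without global knowledge, in a synchronous network with a precomputed overlay tree. The ratio remains $O(k+\log D)$ when control messages are charged like transactions (Theorem 5.1).

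**Techniques.** Let $q$ be the walk of the object in an optimal schedule. The analysis in [1] first bounds the object's tour. It places the super-leaders near $q$ by an exchange argument, covers the surrounding balls using the doubling property, and bounds a separate tour for each level, in two cases depending on the length of $q$.

We reverse the order and first bound the distance $M$ traveled by the *transactions*, by counting those near $q$ and those far from it. The tour then needs no further geometry. Every super-leader serves many transactions, and each of them supplies a route from the super-leader to $q$. By averaging, these routes pay for a detour of the object from $q$. Hence the shortest tour costs at most $M$ plus twice the optimum, for all levels at once. The exchange argument, the additional ball covering and the per-level tours all disappear. The distance classes used in [1] for transactions sent directly to the object are replaced by one triangle inequality.

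**Paper Organization.** Section 2 reviews earlier work and Section 3 sets up the model. The proof of the main theorem consists of Lemma 3.1 and Section 4.1. Section 4.2 treats multiple objects, Section 5 gives the distributed implementation, and Section 6 concludes.

## 2 Related Work

Scheduling a single object is, up to a factor of two, the single-sink rent-or-buy problem: the object traverses bought edges and the transactions traverse rented ones. That problem has constant-factor approximations in every metric [5, 7, 9]. Those results concern other algorithms and do not bound the cost of the hierarchical scheduler of [1]. We do use an idea from this literature. Karger and Minkoff [7], and likewise Guha, Meyerson and Munagala [3], gather demand into large groups that can pay for connecting their centers to an optimal solution. Lemma 4.2 is this argument.

Sparse partitions, the tree formed by their leaders, and the resulting universal tours come from Jia et al. [6]. Level-by-level comparisons of a hierarchy with an optimal network appear in work on oblivious buy-at-bulk design [4, 8], and Lemma 4.7 is of this kind. The device of preferring the sink as a parent is used in [8]. Busch et al. [2] schedule transactions on trees, with ratio $O(1)$ for one object and $O(k)$ for several. Our multiple-object rule adapts their principle that an object should enter a subtree only when enough transactions there need it.

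The closest work is [1], from which we take the model, Algorithm 1 and the statement of the main theorem. Cutting the optimal walk into pieces, as in Lemma 3.1, is standard and is also done there. Inequality (2) below is a refined form of their Lemma 4.3, whose proof they omit. No result of [1] is used in our proofs.

## 3 Technical Preliminaries and Model

The network is a connected weighted graph $G$ with a set $V$ of $n\ge2$ nodes, shortest-path distance $d$, and diameter $D$. Distinct nodes are at distance at least $1$. In asymptotic bounds, $\log D$ stands for $\max\{1,\log_2 D\}$. We write $|q|$ for the length of a walk $q$. For a node, set or walk $S$, let $N_r(S)$ be the set of nodes within distance $r$ of some node of $S$. The graph has *doubling dimension* at most $\delta$ if each ball $N_r(v)$ can be covered by $2^\delta$ balls of radius $r/2$.

All objects start at a node $v'$. Each transaction $T$ in the batch $\mathcal T$ starts at a home node and needs a set $objs(T)$ of at most $k$ objects. It executes at a node where it meets all of them, and an object serves one transaction at a time. Inside a distance, $T$ denotes its home node. As in [1], we normalize costs so that moving a transaction costs $1$ per unit length and moving an object costs $\alpha>1$ per unit length.

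Fix an optimal schedule, with cost $C^*$. Let $q_o$ be the walk of object $o$ in this schedule. Let $e_T$ be the distance from the home of $T$ to the node where it executes, and put $e(Z)=\sum_{T\in Z}e_T$. All we need about the optimum is that each $q_o$ starts at $v'$ and that

$$
\alpha\sum_o|q_o|+e(\mathcal T)\le C^*,\qquad d(T,q_o)\le e_T\quad\text{for all } o\in objs(T). \tag{1}
$$

### 3.1 Partition Hierarchy

The algorithms receive a hierarchy $H$ with parameters $\sigma,I\ge1$. Put $\rho=4\sigma$ and $h=\lceil\log_\rho D\rceil$. The hierarchy consists of partitions $\mathcal P_{-1},\dots,\mathcal P_h$ of $V$ into *clusters*, where $\mathcal P_{-1}$ consists of singletons and $\mathcal P_h=\{V\}$. At each level $l$:

- any two nodes of a cluster of $\mathcal P_l$ are at distance at most $\sigma\rho^l$;
- any ball of radius $\rho^l$ meets at most $I$ clusters of $\mathcal P_l$.

An arbitrary node of each cluster is its *leader*. The partitions need not be nested.

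If the doubling dimension is $\delta$, one can take $\sigma=2$ and $I=4^\delta$. For $r=\rho^l$, choose a maximal set of centers at pairwise distances greater than $r$, and assign each node to a nearest center. Every node is within $r$ of its center, so clusters have diameter at most $2r$. A cluster meeting $N_r(v)$ has its center in $N_{2r}(v)$. This ball is covered by $4^\delta$ balls of radius $r/2$, each containing at most one center.

Whenever we speak of constant doubling dimension, $H$ may be any hierarchy with constant $\sigma$ and $I$.

**Lemma 3.1.** *Let $q$ be a walk, let $-1\le l\le h$, and let $r=\rho^l$. Then $N_{r/2}(q)$ meets at most $I(1+2|q|/r)$ clusters of $\mathcal P_l$.*

*Proof.* Mark the first node of $q$. Then follow $q$, marking the current node whenever the length traveled since the last mark is at least $r/2$. There are at most $1+2|q|/r$ marks, and every node of $q$ is within $r/2$ of a mark. So the balls of radius $r$ around the marks cover $N_{r/2}(q)$, and each of them meets at most $I$ clusters. ∎

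## 4 Global-Aware Distributed Scheduling

In this section the scheduler knows all transactions and the objects they need.

### 4.1 Single Object

There is one object, which every transaction needs. As in the analysis of [1], each node holds at most one transaction. We restate the algorithm in our notation.

> **Algorithm 1** (GlobalAware_SingleObj of [1]). Let $\gamma=\lceil\alpha\rceil$.
>
> 1. For $l=0,\dots,h$ and each cluster $X\in\mathcal P_l$: if $X$ contains at least $2\gamma$ transactions that are not yet in a group, these form a *group* of level $l$. Its *super-leader* is the leader of $X$.
> 2. Let $Z_l$ be the union of the groups of level $l$. Level $l$ is *kept* if $|Z_l|\ge 8I\alpha$. Let $S_f$ be the set of super-leaders of the groups at kept levels.
> 3. Move each group at a kept level to its super-leader. Move all other transactions to $v'$.
> 4. Send the object from $v'$ along a tour of $S_f\cup\{v'\}$, executing the transactions at each stop.

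Let $Tour(S_f)$ be the length of the tour used in Step 4, and let $Tour^*(S_f)$ be the length of a shortest tour of $S_f\cup\{v'\}$. Put $A=Tour(S_f)/Tour^*(S_f)\ge1$, with $A=1$ if the tour is a single node.

**Analysis.** Write $q$ for the object's walk in the optimal schedule, and $M$ for the total distance traveled by transactions in Step 3.

**Lemma 4.1.** $M\le 16\sigma\rho I(h+2)\,C^*$.

*Proof.* Let $Z_{h+1}$ be the set of transactions that never join a group. Since $\mathcal P_h=\{V\}$, we have $|Z_{h+1}|<2\gamma\le4\alpha$. The $h+2$ sets $Z_0,\dots,Z_{h+1}$ partition $\mathcal T$. By (1), it suffices to show that the members of each $Z=Z_l$ travel a total distance of at most

$$
\sigma\rho\,\bigl(16I\alpha|q|+4e(Z)\bigr).
$$

If $|Z|<8I\alpha$, each $T\in Z$ moves to $v'$. Since $d(T,v')\le e_T+|q|$, the total is at most $8I\alpha|q|+e(Z)$.

Otherwise $l$ is a kept level. Let $r=\rho^{l-1}$. Each cluster of $\mathcal P_{l-1}$ contains fewer than $2\gamma\le4\alpha$ members of $Z$. For $l\ge1$ they would otherwise have been grouped at level $l-1$, and for $l=0$ the cluster is a single node. The members with $e_T\le r/2$ lie in $N_{r/2}(q)$, and at most $2e(Z)/r$ members have $e_T>r/2$. Lemma 3.1 therefore gives

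$$
|Z|\le 4\alpha I\left(1+\frac{2|q|}{r}\right)+\frac{2e(Z)}{r}.
$$

Since $4\alpha I\le|Z|/2$, this rearranges to

$$
r\,|Z|\le 16I\alpha|q|+4e(Z). \tag{2}
$$

Each member of $Z$ travels at most $\sigma\rho^l=\sigma\rho r$ to its super-leader, which gives the required bound. ∎

**Lemma 4.2.** $\alpha\cdot Tour^*(S_f)\le M+2C^*$.

*Proof.* Let $Y$ be a group at a kept level, with super-leader $s$. Every $T\in Y$ satisfies $d(s,q)\le d(s,T)+e_T$. Summing over the at least $2\alpha$ members of $Y$ gives

$$
2\alpha\, d(s,q)\le\sum_{T\in Y}\bigl(d(s,T)+e_T\bigr).
$$

The groups are disjoint, so $2\alpha\sum_{s\in S_f}d(s,q)\le M+e(\mathcal T)$.

Now follow $q$, make a round trip to each $s\in S_f$ from the node of $q$ nearest to it, and finally return to $v'$ along $q$. This closed walk visits $S_f\cup\{v'\}$. Hence, by (1),

$$
\alpha\cdot Tour^*(S_f)\le 2\alpha|q|+2\alpha\sum_{s\in S_f}d(s,q)\le 2\alpha|q|+M+e(\mathcal T)\le M+2C^*. \qquad ∎
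$$

**Theorem 4.3** (Theorem 4.11 of [1]). *With one object and at most one transaction per node, the communication cost $C$ of Algorithm 1 is at most $33\sigma\rho I(h+2)\,A\,C^*$. In particular, in graphs of constant doubling dimension,*

$$
C=O\!\left(C^*\cdot\frac{Tour(S_f)}{Tour^*(S_f)}\cdot\log D\right).
$$

*Proof.* By Lemma 4.2, and then Lemma 4.1,

$$
C\le M+\alpha\cdot Tour(S_f)\le M+A(M+2C^*)\le 2A(M+C^*)\le 33\sigma\rho I(h+2)\,A\,C^*.
$$

Finally, $h+2=O(\log D)$. ∎

Shortcutting a doubled minimum spanning tree of $S_f\cup\{v'\}$ gives $A\le2$. Alternatively, Jia et al. [6] construct, for any $n$-point metric of constant doubling dimension, a *universal tour* whose restriction to each subset is within $O(\log n)$ of a shortest tour of that subset. We obtain both single-object corollaries of [1].

**Corollary 4.4.** *In graphs of constant doubling dimension with at most one transaction per node, Algorithm 1 is an $O(\log D)$-approximation with an MST-based tour, and an $O(\log n\cdot\log D)$-approximation with the universal tour.*

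### 4.2 Multiple Objects

The algorithm GlobalAware_MultipleObjs of [1] runs Algorithm 1 for each object, on the transactions that need it. A transaction then moves to the nearest of the super-leaders assigned to it, or to $v'$ if there is none. Theorem 4.14 of [1] states a ratio of $O(kA\log D)$ for this algorithm. That bound fails, because a rarely used object can be drawn to a super-leader chosen for a popular one.

**Proposition 4.5.** *There are instances on an $n$-node path, with $k=2$ and $\alpha=\sqrt{n-1}$, on which GlobalAware_MultipleObjs costs $\Omega(\sqrt n)\cdot C^*$. This holds for every choice of tour and every hierarchy with constant $\sigma$ and $I$.*

*Proof.* Take the path $0,1,\dots,m$ with unit edges, $v'=0$ and $\alpha=\sqrt m$. For $1\le i\le m$, node $i$ holds a transaction $T_i$ with $objs(T_i)=\{o_0,o_i\}$. Moving all transactions to $v'$ shows that $C^*\le m^2$.

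An object $o_i$ with $i\ge1$ has only one transaction, so it produces no super-leader. Thus $T_i$ executes at the node $s_i$ to which Algorithm 1 sends it in the instance with $o_0$ alone. That instance has optimum at most $\alpha m$, so Lemma 4.1 gives $\sum_i d(i,s_i)=O(m^{3/2}\log m)$. Each $o_i$ must travel to $s_i$, at a total cost of at least

$$
\alpha\sum_{i=1}^m d(0,s_i)\ge\alpha\sum_{i=1}^m\bigl(i-d(i,s_i)\bigr)=\Omega(\alpha m^2). \qquad ∎
$$

The remedy is to stop a transaction only where *all* its objects are in demand. From now on, a node may hold any number of transactions.

We first turn $H$ into a tree. For $-1\le l\le h$, let $p_l(x)=v'$ if $d(x,v')\le\rho^l$. Otherwise let $p_l(x)$ be the leader of the cluster of $\mathcal P_l$ containing $x$. For $u\in V$, put $u_{-2}=u$ and $u_l=p_l(u_{l-1})$. Then $u_{-1}=u$ and $u_h=v'$.

The *overlay tree* $F$ has the vertices $(u_l,l)$ for $u\in V$ and $-1\le l\le h$. Its root is $(v',h)$, and the parent of any other vertex $a=(x,l)$ is $(p_{l+1}(x),l+1)$. Vertex $a$ is hosted at node $x$, and the edge to its parent is realized by a shortest path in $G$. The length $\lambda(a)$ of this path is at most $\sigma\rho^{l+1}$, and it is zero if $x=v'$. Since $\rho=4\sigma\ge4$, for $-1\le l\le h$ we have

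$$
d(u,u_{l-1})\le\sum_{0\le j<l}\sigma\rho^j\le\frac{\sigma\rho^l}{\rho-1}\le\frac{\rho^l}{3}. \tag{3}
$$

A transaction with home $u$ starts at the leaf $(u,-1)$. Let $n_o(a)$ be the number of transactions that need $o$ and start in the subtree of $a$. Call $a$ *$o$-heavy* if $n_o(a)\ge\alpha$ or $a$ is the root. The $o$-heavy vertices form a subtree containing the root.

> **Algorithm 2.** Fix an order of the children of each vertex of $F$.
>
> 1. Each transaction $T$ climbs $F$ and stops at the first vertex that is $o$-heavy for every $o\in objs(T)$.
> 2. Each object $o$ traverses its heavy subtree depth-first, in the fixed order. On first reaching a vertex, it waits until all transactions that stopped there and need $o$ have executed.
> 3. Each node executes, one at a time, the transactions whose objects have all reached their vertex.

**Analysis.** With $a$ ranging over the non-root vertices of $F$, define

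$$
\Phi=\sum_o\sum_a\lambda(a)\min\{\alpha,n_o(a)\}.
$$

**Lemma 4.6.** *Algorithm 2 executes every transaction and costs at most $2\Phi$.*

*Proof.* Among the unexecuted transactions, take one, $T$, whose stopping vertex $a$ comes first in the preorder of $F$. Each object of $T$ has $a$ in its heavy subtree, cannot proceed beyond $a$ before $T$ executes, and has nothing to wait for at earlier vertices. So all these objects reach $a$, and $T$ executes. Repeating this argument shows that every transaction executes.

Consider the edge above a vertex $a$. If $a$ is $o$-heavy, then $o$ crosses this edge twice, at cost $2\alpha\lambda(a)$. No other object crosses it. Any transaction crossing it needs some object $o$ with $n_o(a)<\alpha$, and each such object accounts for at most $n_o(a)$ crossings. Summing over all edges gives at most $2\Phi$. ∎

**Lemma 4.7.** $\Phi\le 4\sigma\rho\,\bigl(I(h+1)+2k\bigr)\,C^*$.

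*Proof.* Fix an object $o$ and a level $-1\le l<h$, and let $r=\rho^l$. Call a transaction that needs $o$ *near* if $e_T\le r/6$, and *far* otherwise. Let $f_{o,l}$ be the number of far transactions. Only vertices $(x,l)$ with $x\ne v'$ contribute to $\Phi$ at this level.

Suppose that a near transaction, with home $u$, starts in the subtree of such a vertex. Then $x=p_l(y)$ for $y=u_{l-1}$, and $y\in N_{r/2}(q_o)$ by (1) and (3). Since $x\ne v'$, we have $d(y,v')>r$, which forces $|q_o|>r/2$. Moreover, $x$ is the leader of the cluster of $\mathcal P_l$ containing $y$. By Lemma 3.1, the number of these vertices is at most $I(1+2|q_o|/r)\le4I|q_o|/r$.

For these vertices, bound $\min\{\alpha,n_o(a)\}$ by $\alpha$. For the remaining vertices with $x\neq v'$, the values $n_o(a)$ sum to at most $f_{o,l}$. Since $\lambda(a)\le\sigma\rho r$, the contribution of $o$ and $l$ to $\Phi$ is at most

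$$
\sigma\rho\,\bigl(4I\alpha|q_o|+\rho^lf_{o,l}\bigr).
$$

A transaction $T$ is far only at levels with $\rho^l<6e_T$. As $\rho\ge4$, these powers sum to at most $8e_T$. Also, $T$ is counted for at most $k$ objects. Summing over all objects and the $h+1$ levels gives

$$
\Phi\le\sigma\rho\Bigl(4I(h+1)\,\alpha\sum_o|q_o|+8k\,e(\mathcal T)\Bigr),
$$

and (1) completes the proof. ∎

Lemmas 4.6 and 4.7 together give the following theorem.

**Theorem 4.8.** *If all objects start at $v'$ and each transaction needs at most $k$ of them, Algorithm 2 costs at most $8\sigma\rho\,(I(h+1)+2k)\,C^*$. In graphs of constant doubling dimension, it is an $O(k+\log D)$-approximation.*

## 5 Fully Distributed Scheduling

Suppose now that each node initially knows only its own transactions. We assume that the network is synchronous with a known bound on delivery time, and that each node knows $\alpha$ and its part of $F$. The tree depends only on $G$, $H$ and $v'$, and we do not charge for building it. A control message carries an object name and a count, and costs $1$ per unit length, like a transaction. Our protocol implements Algorithm 2 and differs from the distributed protocol of [1].

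**Phase 1.** The levels $l=-1,\dots,h-1$ act in successive rounds, each long enough for delivery. A leaf $a$ computes the numbers $n_o(a)$ from its own transactions. Any other vertex adds up the reports of its children, reading silence as zero. Vertex $a$ keeps each transaction for whose objects it is heavy without exception, and forwards the rest to its parent. It also reports $(o,n_o(a))$ to its parent for each $o$ with $n_o(a)>0$.

**Phase 2.** From the reports, every vertex knows which of its children are $o$-heavy. Steps 2 and 3 of Algorithm 2 can therefore be carried out locally.

**Analysis.** Objects and transactions move exactly as in Algorithm 2, at cost at most $2\Phi$. The edge above $a$ carries one report about $o$ if $n_o(a)\ge1$, and none otherwise. This number is at most $\min\{\alpha,n_o(a)\}$, so all reports together cost at most $\Phi$. The total is at most $3\Phi$, and Lemma 4.7 gives the following.

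**Theorem 5.1.** *Under the assumptions of this section and of Theorem 4.8, the protocol costs $O(k+\log D)\cdot C^*$ in graphs of constant doubling dimension, including control messages.*

## 6 Conclusions

The main theorem of [1] follows from a bound on the travel of the transactions, because groups of at least $2\alpha$ transactions pay for the object's detours. The same covering lemma gives an $O(k+\log D)$-approximation for multiple objects with a common starting node, once the rule for choosing meeting points is changed.

The doubling property was used only to obtain $H$ and the universal tour. The explicit bounds of Theorems 4.3 and 4.8 therefore hold in any graph, in terms of the parameters $\sigma$ and $I$ of its hierarchy. We have not treated objects that start at different nodes or transactions that arrive over time.
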